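# Uniform Inference in Boundary Discontinuity Designs: Short Proofs for Distance-Based Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo, Titiunik and Yu showed that distance-based local polynomial regression yields valid confidence bands for the treatment effect curve in a boundary discontinuity design. Their proof rests on a Gaussian strong approximation of an empirical process. This paper gives a short proof that uses no coupling, chaining or Gaussian comparison theorem. The t-statistic is compared directly with the simulated process that defines its critical value, by means of one Taylor bound used twice. The moment and bandwidth conditions are unchanged, and the perimeter condition on the boundary is not needed. Their lower bounds for the bias and for the minimax risk are also recovered, each from an explicit calculation on circular arcs.

## 1 Introduction

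In a boundary discontinuity design, unit $i$ has a score $\mathbf X_i\in\mathcal X\subset\mathbb R^2$. The set $\mathcal X$ is split into a control region $\mathcal A_0$ and a treatment region $\mathcal A_1$, with common boundary $\mathcal B\subset\mathcal A_1$. The observed outcome is $Y_i=Y_i(t)$ when $\mathbf X_i\in\mathcal A_t$. With $\mu_t(\mathbf x)=\mathbb E[Y_i(t)\mid\mathbf X_i=\mathbf x]$, the parameter of interest is the curve
$$\tau(\mathbf x)=\mu_1(\mathbf x)-\mu_0(\mathbf x),\qquad \mathbf x\in\mathcal B .$$
Distance-based methods estimate $\tau(\mathbf x)$ by local polynomial regression on the signed distance
$$D_i(\mathbf x)=(2t-1)\,d(\mathbf X_i,\mathbf x),\qquad \mathbf X_i\in\mathcal A_t .$$

The theory of these methods is due to Cattaneo, Titiunik and Yu [4], henceforth CTY. I take their main theorem to be the inference result, Theorem 5, which most of their technical machinery is built to prove. Their abstract announces two other results, the bias bounds of their Theorem 2 and the minimax bound of their Theorem 6. All three are proved here, without using any lemma of CTY.

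### 1.1 Contributions

CTY obtain confidence bands in two stages. First they couple the linearized t-statistic with an infeasible Gaussian process. This requires an extension of the strong approximation of Cattaneo and Yu [5], a rectangular support and a bound on De Giorgi perimeters. Then they pass to the feasible Gaussian process, by estimating the whole covariance function and applying entropy bounds and a Gaussian comparison theorem. Their supplement has a second route, which imports the coupling of suprema in [8] and assumes $(\log n)^9$ in place of $(\log n)^3$ in the bandwidth condition.

The proof of Theorem 2 below has no infeasible Gaussian process. On a finite net, the statistic is essentially a sum $\sum_i\xi_i$, and the feasible process is essentially $\sum_i g_i\xi_i$ with standard normal $g_i$. The argument has two steps.

- *The unconditional laws agree.* The vectors $\xi_i$ and $g_i\xi_i$ have the same second moments, so they can be exchanged one at a time.
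- *Conditioning on the data does not matter.* Since $g_i$ has mean zero, deleting observation $i$ changes a conditional expectation only to second order. By the Efron–Stein inequality, that expectation is nearly constant.

Both steps follow from the same derivative bound, (A.5). Apart from Lyapunov's theorem for pointwise inference, the only imported results are the textbook inequalities listed in Section A-1.

Several ingredients come from earlier work. The use of Lindeberg's method with a smoothed maximum goes back to Chatterjee [6]. The stability of the smoothing weights is from Chernozhukov, Chetverikov and Kato [7]. Lemma A-4 and its proof are also theirs [9], and their general bootstrap couplings [10] offer another route to bands without perimeter conditions.

The closest precedent is Deng and Zhang [11]. They compare a maximum directly with its wild bootstrap version by a randomized Lindeberg interpolation, and they point out the exact matching of moments. Cattaneo, Masini and Underwood [3] use related interpolations to obtain local polynomial bands under sub-Weibull errors. Here the Efron–Stein step makes ordinary one-at-a-time replacement sufficient. That step is modeled on self-averaging arguments for spin glasses [13]; see [12] for other concentration results for bootstrap expectations.

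The two lower bounds keep CTY's strategies, namely a right-angled corner and a two-point test with matched radial laws. The examples are modified so that the calculations become shorter.

### 1.2 Notation

Throughout, $h\to0$ is the bandwidth, $p\ge0$ is the polynomial order, $\mathbf r_p(u)=(1,u,\dots,u^p)^\top$ and $\mathbf e_0=(1,0,\dots,0)^\top$. With $v$ as in Assumption 1, put
$$m=nh^2,\qquad \ell=\log n,\qquad \Lambda=n^{1/(2+v)} .$$
The letter $C$ and the symbols $\lesssim$ and $O(\cdot)$ involve constants that do not depend on $n$, $h$ or $\mathbf x$. The standard normal density and distribution function are $\phi$ and $\Phi$.

### 1.3 Organization

Section 2 defines the estimator and lists the assumptions. Sections 3, 4 and 5 state and discuss the results on bias, inference and minimax risk. Section 6 concludes. All proofs are in the appendix.

## 2 Setup and Assumptions

It is convenient to treat the two one-sided fits as one regression. Let $K_{i,\mathbf x}=K(D_i(\mathbf x)/h)$ and
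$$\mathbf R_{i,\mathbf x}=\begin{pmatrix}\mathbf r_p(D_i(\mathbf x)/h)\,\mathbb 1(\mathbf X_i\in\mathcal A_0)\\ \mathbf r_p(D_i(\mathbf x)/h)\,\mathbb 1(\mathbf X_i\in\mathcal A_1)\end{pmatrix},\qquad \mathbf c=\begin{pmatrix}-\mathbf e_0\\ \mathbf e_0\end{pmatrix}.$$
The scores and Gram matrices are
$$\mathbf s_{i,\mathbf x}(\gamma)=K_{i,\mathbf x}\mathbf R_{i,\mathbf x}(Y_i-\mathbf R_{i,\mathbf x}^\top\gamma),\qquad 
\widehat\Psi_{\mathbf x}=\frac1m\sum_i K_{i,\mathbf x}\mathbf R_{i,\mathbf x}\mathbf R_{i,\mathbf x}^\top,\qquad \Psi_{\mathbf x}=\mathbb E\widehat\Psi_{\mathbf x}.$$
Let $\widehat\gamma_{\mathbf x}$ solve $\sum_i\mathbf s_{i,\mathbf x}(\gamma)=0$, and let $\gamma_{\mathbf x}$ solve $\mathbb E\,\mathbf s_{i,\mathbf x}(\gamma)=0$. In this notation, CTY's estimator, approximation bias and covariance estimator are
$$\widehat\vartheta(\mathbf x)=\mathbf c^\top\widehat\gamma_{\mathbf x},\qquad \mathfrak B(\mathbf x)=\mathbf c^\top\gamma_{\mathbf x}-\tau(\mathbf x),$$
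$$\widehat\Xi_{\mathbf x,\mathbf y}=\frac1{m^2}\sum_i\big(\mathbf c^\top\widehat\Psi_{\mathbf x}^{-1}\mathbf s_{i,\mathbf x}(\widehat\gamma_{\mathbf x})\big)\big(\mathbf c^\top\widehat\Psi_{\mathbf y}^{-1}\mathbf s_{i,\mathbf y}(\widehat\gamma_{\mathbf y})\big).$$

**Assumption 1 (Data Generating Process).** Let $v\ge2$ and $t\in\{0,1\}$.

1. The observations are i.i.d., $\mathcal X$ is bounded, and $\mathbf X_i$ has a bounded Lebesgue density.
2. $\mathbb V[Y_i(t)\mid\mathbf X_i]$ is bounded away from zero.
3. $\mathbb E[|Y_i(t)|^{2+v}\mid\mathbf X_i]$ is bounded.

**Assumption 2 (Kernel, Distance, and Boundary).**

1. $d$ is a metric with $\|\mathbf x-\mathbf y\|\lesssim d(\mathbf x,\mathbf y)\lesssim\|\mathbf x-\mathbf y\|$ on $\mathcal X$.
2. Either $K\ge0$ is Lipschitz with compact support, or $K=\mathbb 1_{[-1,1]}$ and the closed $d$-balls in $\mathcal X$ form a VC class.
3. $\inf_{\mathbf x\in\mathcal B}\lambda_{\min}(\Psi_{\mathbf x})\gtrsim1$ for all small $h$.

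These conditions are implied by Assumptions 1 and 2 of CTY.

## 3 Approximation Bias

For $L\ge1$, let $\mathcal P$ be CTY's class of designs, which have the following properties.

- The support is a square in $[-L,L]^2$, with a continuous density taking values in $[1/L,L]$.
- Each $\mu_t$ is $C^{p+1}$ near $\mathcal X$. Among its derivatives of order at most $p$, the largest supremum norm plus the largest Lipschitz constant is at most $L$.
- $\mathcal B\subset\operatorname{int}\mathcal X$ is a rectifiable curve of positive length. Small $d$-circles about each of its points meet each $\mathcal A_t$ in positive finite length.
- For each $t$, $\liminf_{h\downarrow0}\inf_{\mathbf x\in\mathcal B}h^{-2}\int_{\mathcal A_t}K((2t-1)d(\mathbf z,\mathbf x)/h)\,d\mathbf z\ge1/L$.
- Assumption 2 holds.

As CTY's proof implicitly requires, Assumption 2 is understood uniformly over the class. For definiteness, the metric constants lie in $[1/L,L]$, and $\lambda_{\min}(\Psi_{\mathbf x})\ge1/L$ for $h\le1/L$. The class is empty if $K$ vanishes on either half-line, so that case is excluded.

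**Theorem 1 (Approximation Bias; CTY, Theorem 2).** *For every $p\ge0$, every sufficiently large $L$ and all small $h$,*
$$h\lesssim\sup_{\mathbb P\in\mathcal P}\sup_{\mathbf x\in\mathcal B}|\mathfrak B(\mathbf x)|\lesssim h .$$
*The upper bound holds for every $L$. The lower bound is attained by one fixed design with Euclidean distance.*

The lower bound uses a regression function that is antisymmetric about the bisector of a corner. Seen from a boundary point near the corner, its averages over arcs quickly level off at a wrong value, and a polynomial fit of any order reports that value. This avoids differentiating the inverse Gram matrix and treating $p=0$ separately.

## 4 Estimation and Inference

Define
$$\widehat{\mathrm T}(\mathbf x)=\frac{\widehat\vartheta(\mathbf x)-\tau(\mathbf x)}{\widehat\Xi_{\mathbf x,\mathbf x}^{1/2}},\qquad 
\widehat{\mathrm I}_\alpha(\mathbf x)=\Big[\widehat\vartheta(\mathbf x)-\mathfrak q_\alpha\widehat\Xi_{\mathbf x,\mathbf x}^{1/2},\ \widehat\vartheta(\mathbf x)+\mathfrak q_\alpha\widehat\Xi_{\mathbf x,\mathbf x}^{1/2}\Big].$$
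Given the data, let $\widehat Z$ be a centered separable Gaussian process on $\mathcal B$ with covariance $\widehat\Xi_{\mathbf x,\mathbf y}/(\widehat\Xi_{\mathbf x,\mathbf x}\widehat\Xi_{\mathbf y,\mathbf y})^{1/2}$. Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation given the data.

**Theorem 2 (Statistical Inference; CTY, Theorem 5).** *Let Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$.*

*(i) Fix $\mathbf x\in\mathcal B$, and let $\mathfrak q_\alpha=\Phi^{-1}(1-\alpha/2)$. If $nh^2\to\infty$ and $nh^2\mathfrak B(\mathbf x)^2\to0$, then*
$$\mathbb P\big[\tau(\mathbf x)\in\widehat{\mathrm I}_\alpha(\mathbf x)\big]\to1-\alpha .$$

*(ii) Let $\mathfrak q_\alpha=\inf\{u>0:\mathbb P^*[\sup_{\mathcal B}|\widehat Z|\ge u]\le\alpha\}$. If*
$$\frac{n^{v/(2+v)}h^2}{(\log n)^3}\to\infty\qquad\text{and}\qquad nh^2\log n\,\sup_{\mathbf x\in\mathcal B}\mathfrak B(\mathbf x)^2\to0,$$
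*then*
$$\mathbb P\big[\tau(\mathbf x)\in\widehat{\mathrm I}_\alpha(\mathbf x)\text{ for all }\mathbf x\in\mathcal B\big]\to1-\alpha .$$

This contains CTY's statement. Their part (i) assumes the stronger condition $n^{v/(2+v)}h^2\to\infty$. Their part (ii) also assumes a perimeter bound and $\liminf\log h/\log n>-\infty$. The covariance of $\widehat Z$ depends only on outcomes and signed distances, so conditioning on those alone, as CTY do, gives the same critical value.

The proof explains the exponent $3$. The supremum has to be located to within $o(\ell^{-1/2})$, and smoothing a maximum of polynomially many terms costs another factor $\ell$. The argument therefore needs each observation to contribute $o(\ell^{-3/2})$. The largest contribution is at most of order $\Lambda/\sqrt m$, and $\Lambda/\sqrt m=o(\ell^{-3/2})$ is exactly the bandwidth condition.

## 5 Distance-Based Minimax Convergence Rate

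For $q\ge1$ and $L\ge1$, let $\mathcal P_{\mathtt{NP}}$ consist of the laws of i.i.d. samples $(Y_i,\mathbf X_i)$ with the following properties.

- The support $\mathcal X\subseteq[-L,L]^2$ is compact, and $\mathcal B=\operatorname{bd}\mathcal X$ is a rectifiable curve.
- The density of $\mathbf X_i$ and the function $\mathbb V[Y_i\mid\mathbf X_i=\cdot\,]$ are continuous on $\mathcal X$, with values in $[1/L,L]$.
- The function $\mu=\mathbb E[Y_i\mid\mathbf X_i=\cdot\,]$ satisfies
$$\max_{|\nu|\le\lfloor q\rfloor}\sup_{\mathcal X}|\partial^\nu\mu|+\max_{|\nu|=\lfloor q\rfloor}\sup_{\mathbf x\ne\mathbf y}\frac{|\partial^\nu\mu(\mathbf x)-\partial^\nu\mu(\mathbf y)|}{\|\mathbf x-\mathbf y\|^{q-\lfloor q\rfloor}}\le L .$$

Let $\mathcal T$ be the class of estimators $T_n(\mathbf U_n(\mathbf x))$, where $\mathbf U_n(\mathbf x)=(Y_i,\|\mathbf X_i-\mathbf x\|)_{i\le n}$.

**Theorem 3 (Minimax Lower Bound; CTY, Theorem 6).** *There is a universal $c_0>0$ such that, for all $q\ge1$, $L\ge1$ and $n\ge1$,*
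$$\inf_{T_n\in\mathcal T}\sup_{\mathbb P\in\mathcal P_{\mathtt{NP}}}\mathbb E_{\mathbb P}\Big[\sup_{\mathbf x\in\mathcal B}|T_n(\mathbf U_n(\mathbf x))-\mu(\mathbf x)|\Big]\ge c_0\,n^{-1/4}.$$

CTY define a support implicitly through $\sin\theta/\theta$, interpolate it near the origin, and reweight the density to match the radial laws. The support used here is a half-disc with one small step in its diameter. It contains half of every centered circle in the disc, so the radial laws match under the uniform density. The construction covers every $L\ge1$, whereas CTY's takes $L$ large.

## 6 Conclusion

The validity of distance-based confidence bands depends on the boundary only through the Gram condition and the size of the bias. The proof of Theorem 2 applies to scores in $\mathbb R^k$ once $h^2$ is replaced by $h^k$. It does not construct a coupling of the whole process, which CTY's strong approximation provides and which has other uses.

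## Appendix

### A-1 Notation and Standard Inequalities

The following facts are used without proof.

- **Bernstein** [2, Theorem 2.10]. If $V_i$ are independent and centered, $|V_i|\le b$ and $\sum_i\mathbb V[V_i]\le\sigma^2$, then $\mathbb P[|\sum_iV_i|>\sqrt{2\sigma^2z}+bz]\le2e^{-z}$ for $z>0$.
- **Efron–Stein** [2, Theorem 3.1]. If $F$ and $F_1,\dots,F_n$ are bounded functions of $n$ independent variables, and $F_i$ does not involve the $i$th variable, then $\mathbb V[F]\le\sum_i\mathbb E(F-F_i)^2$.
- **VC classes.** Let $\mathcal C$ be a VC class and $P$ the law of $\mathbf X_i$.
  - (a) For $n\ge2$, $\mathcal C$ splits into at most $n^C$ groups, within each of which $P(A\triangle A')\le1/n$ [15, Theorem 2.6.4].
  - (b) The sets $A\triangle A'$ with $A,A'\in\mathcal C$ form a VC class [15, Lemma 2.6.17].
  - (c) With probability tending to one, every $A\in\mathcal C$ contains at most $2nP(A)+C\ell$ sample points. This follows from the Vapnik–Chervonenkis relative deviation inequality [1, Theorem 5.1].
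- **Mills' ratio.** $\phi(z)/(1-\Phi(z))\le1+\max(z,0)$.

**Population quantities.** The event $\{K_{i,\mathbf x}\ne0\}$ has probability $O(h^2)$, and $K_{i,\mathbf x}$ and $\mathbf R_{i,\mathbf x}$ are bounded on it. Hence $\Psi_{\mathbf x}$, $\gamma_{\mathbf x}$ and the weights $\psi_{i,\mathbf x}=K_{i,\mathbf x}\mathbf c^\top\Psi_{\mathbf x}^{-1}\mathbf R_{i,\mathbf x}$ are bounded. By construction, $h^{-2}\mathbb E[\psi_{i,\mathbf x}\mathbf R_{i,\mathbf x}]=\mathbf c$. Since $\mathbb 1(\mathbf X_i\in\mathcal A_t)$ is a coordinate of $\mathbf R_{i,\mathbf x}$,
$$h^{-2}\mathbb E[\psi_{i,\mathbf x}\mathbb 1(\mathbf X_i\in\mathcal A_t)]=2t-1. \tag{A.1}$$

Define
$$\Upsilon_{\mathbf x}=h^{-2}\mathbb E[\mathbf s_{i,\mathbf x}(\gamma_{\mathbf x})\mathbf s_{i,\mathbf x}(\gamma_{\mathbf x})^\top],\qquad \sigma_{\mathbf x}^2=\mathbf c^\top\Psi_{\mathbf x}^{-1}\Upsilon_{\mathbf x}\Psi_{\mathbf x}^{-1}\mathbf c,\qquad \mathbf a_{\mathbf x}=\Psi_{\mathbf x}^{-1}\mathbf c/\sigma_{\mathbf x}.$$
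Under Assumption 1, $\Upsilon_{\mathbf x}$ is bounded, and
$$\sigma_{\mathbf x}^2=h^{-2}\mathbb E[\psi_{i,\mathbf x}^2(Y_i-\mathbf R_{i,\mathbf x}^\top\gamma_{\mathbf x})^2]\gtrsim h^{-2}\mathbb E[\psi_{i,\mathbf x}^2]\gtrsim1 .$$
The last step is Cauchy–Schwarz applied to (A.1). Thus $f_i(\mathbf x)=m^{-1/2}\mathbf a_{\mathbf x}^\top\mathbf s_{i,\mathbf x}(\gamma_{\mathbf x})$ satisfies
$$\mathbb Ef_i(\mathbf x)=0,\qquad n\,\mathbb Ef_i(\mathbf x)^2=1,\qquad |f_i(\mathbf x)|\lesssim m^{-1/2}(1+|Y_i|)\,\mathbb 1(K_{i,\mathbf x}\ne0). \tag{A.2}$$

**Sample quantities.** Let $\widehat\Upsilon_{\mathbf x}=m^{-1}\sum_i\mathbf s_{i,\mathbf x}(\widehat\gamma_{\mathbf x})\mathbf s_{i,\mathbf x}(\widehat\gamma_{\mathbf x})^\top$. Define $\widehat\sigma_{\mathbf x}$ and $\widehat{\mathbf a}_{\mathbf x}$ as above from $\widehat\Psi_{\mathbf x}$ and $\widehat\Upsilon_{\mathbf x}$, so that $\widehat\Xi_{\mathbf x,\mathbf x}=\widehat\sigma_{\mathbf x}^2/m$. Let $g_1,\dots,g_n$ be i.i.d. standard normal and independent of the data. The process
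$$\widehat Z(\mathbf x)=m^{-1/2}\,\widehat{\mathbf a}_{\mathbf x}^\top\sum_ig_i\,\mathbf s_{i,\mathbf x}(\widehat\gamma_{\mathbf x})$$
has the conditional law required in Theorem 2, and this version is used throughout. The proofs show that the inverses involved exist with probability tending to one. When they do not, set $\widehat{\mathrm T}=\widehat Z=0$.

**Local sums.** A *local sum* is any of the finitely many processes
$$S(\mathbf x)=\sum_i\kappa_{i,\mathbf x}U_i,\qquad \kappa_{i,\mathbf x}=K_{i,\mathbf x}^{\,j}\,(D_i(\mathbf x)/h)^k\,\mathbb 1(\mathbf X_i\in\mathcal A_t),$$
with $j\in\{1,2\}$, $0\le k\le4p$, $t\in\{0,1\}$, and $U_i$ one of $1$, $Y_i$, $g_i$, $g_iY_i$, $Y_i^2$. Put $\nu=2+v$ in the first four cases and $\nu=1+v/2$ in the last. Then $\nu\ge2$, $\mathbb E[|U_i|^\nu\mid\mathbf X_i]$ is bounded, and $n^{1/\nu}$ equals $\Lambda$ or $\Lambda^2$ respectively. Every local sum has mean and variance $O(m)$.

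### A-2 Preliminary Lemmas

The first two lemmas reduce $\widehat{\mathrm T}$ and $\widehat Z$ together to finitely many sums.

**Lemma A-1 (Discretization).** *Let Assumptions 1 and 2 hold, with $m\ge1$. There are a nonrandom set $\mathcal N\subset\mathcal B$ with $|\mathcal N|\le n^C$, and a nonrandom map $\mathbf x\mapsto\bar{\mathbf x}$ from $\mathcal B$ to $\mathcal N$ fixing $\mathcal N$, such that every local sum satisfies, uniformly in $\mathbf x\in\mathcal B$,*
$$\mathbb ES(\mathbf x)-\mathbb ES(\bar{\mathbf x})=O(1),\qquad S(\mathbf x)-S(\bar{\mathbf x})=O_{\mathbb P}(n^{1/\nu}\ell),$$
$$S(\bar{\mathbf x})-\mathbb ES(\bar{\mathbf x})=O_{\mathbb P}\big(\sqrt{m\ell}+n^{1/\nu}\ell\big).$$

**Lemma A-2 (Linearization).** *Under the conditions of Theorem 2(ii),*
$$\sup_{\mathbf x\in\mathcal B}\Big|\widehat{\mathrm T}(\mathbf x)-\sum_if_i(\bar{\mathbf x})\Big|+\sup_{\mathbf x\in\mathcal B}\Big|\widehat Z(\mathbf x)-\sum_ig_if_i(\bar{\mathbf x})\Big|=o_{\mathbb P}(\ell^{-1/2}).$$

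The next lemma takes the place of both the strong approximation and the Gaussian comparison. Its bound does not depend on the dimension $N$.

**Lemma A-3 (Multiplier Comparison).** *Let $\xi_1,\dots,\xi_n$ be i.i.d. in $[-1,1]^N$ and independent of the $g_i$. Let $\mathbb E^*$ integrate over the $g_i$. For $z\in\mathbb R$, put*
$$\varphi(w)=\exp\Big(-\sum_{j=1}^Ne^{w_j-z}\Big),\qquad \eta=n\max_j\big(|\mathbb E\xi_{1j}|+\mathbb E|\xi_{1j}|^3\big).$$
*Then, with $C$ universal,*
$$\mathbb E\Big|\mathbb E^*\varphi\Big(\sum_ig_i\xi_i\Big)-\mathbb E\varphi\Big(\sum_i\xi_i\Big)\Big|\le C(\eta+\sqrt\eta).$$

**Lemma A-4 (Anti-Concentration).** *If $Z_1,\dots,Z_N$ are jointly Gaussian and each is standard normal, then $\max_jZ_j$ has a density bounded by $1+\sqrt{2\log N}$.*

### A-3 Proofs

#### Proof of Lemma A-1

Since $\mathcal B$ is bounded and $h\ge n^{-1/2}$, we can split $\mathcal B$ into at most $n^C$ cells of $d$-diameter at most $h/n$. For the uniform kernel, refine the cells using VC fact (a), so that two balls of radius $h$ centered in the same cell differ by a set of probability at most $1/n$. Choose one point from each cell to form $\mathcal N$, and let $\bar{\mathbf x}$ be the point chosen from the cell of $\mathbf x$.

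The triangle inequality gives $|D_i(\mathbf x)-D_i(\bar{\mathbf x})|\le h/n$. Therefore
$$|\kappa_{i,\mathbf x}-\kappa_{i,\bar{\mathbf x}}|\le C/n+\mathbb 1(\mathbf X_i\in\Delta_{\mathbf x}),$$
where $\Delta_{\mathbf x}$ is empty for a Lipschitz kernel and is the symmetric difference of the two balls for the uniform kernel. This gives the first claim.

By VC facts (b) and (c), $\sup_{\mathbf x}\sum_i|\kappa_{i,\mathbf x}-\kappa_{i,\bar{\mathbf x}}|=O_{\mathbb P}(\ell)$. Also
$$\mathbb P\Big[\max_i|U_i|>n^{1/\nu}\Big]\le\mathbb E\big[|U_1|^\nu\,\mathbb 1(|U_1|^\nu>n)\big]\to0. \tag{A.3}$$
These two bounds give the second claim.

For the third, replace $U_i$ by $U_i\mathbb 1(|U_i|\le n^{1/\nu})$. By (A.3), $S$ is unchanged with probability tending to one. Its mean moves by $O(mn^{-(\nu-1)/\nu})=O(n^{1/\nu})$. Now apply Bernstein's inequality with $\sigma^2=O(m)$, $b=O(n^{1/\nu})$ and $z$ a large multiple of $\ell$, and take a union bound over $\mathcal N$. ∎

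#### Proof of Lemma A-2

For any $\gamma$, the normal equations read $m\widehat\Psi_{\mathbf x}(\widehat\gamma_{\mathbf x}-\gamma)=\sum_i\mathbf s_{i,\mathbf x}(\gamma)$. Together with the definition of $\widehat Z$, this gives the identities
$$\begin{aligned}
\widehat{\mathrm T}(\mathbf x)&=m^{-1/2}\,\widehat{\mathbf a}_{\mathbf x}^\top\sum_i\mathbf s_{i,\mathbf x}(\gamma)+\sqrt m\,\big(\mathbf c^\top\gamma-\tau(\mathbf x)\big)/\widehat\sigma_{\mathbf x},\\
\widehat Z(\mathbf x)&=m^{-1/2}\,\widehat{\mathbf a}_{\mathbf x}^\top\sum_ig_i\mathbf s_{i,\mathbf x}(\gamma)-m^{-1/2}\,\widehat{\mathbf a}_{\mathbf x}^\top\mathbf G_{\mathbf x}(\widehat\gamma_{\mathbf x}-\gamma),
\end{aligned}\tag{A.4}$$
where $\mathbf G_{\mathbf x}=\sum_ig_iK_{i,\mathbf x}\mathbf R_{i,\mathbf x}\mathbf R_{i,\mathbf x}^\top$. Take $\gamma=\gamma_{\bar{\mathbf x}}$. All bounds below are uniform in $\mathbf x$.

The bandwidth condition says $\Lambda^2\ell^3/m\to0$. In particular $m$ exceeds a positive power of $n$, and
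$$\Lambda\ell/\sqrt m=o(\ell^{-1/2}),\qquad \epsilon_n:=\sqrt{\ell/m}+\Lambda^2\ell/m=o(1/\ell).$$

The entries of the sums in (A.4) are linear combinations of local sums with $\nu=2+v$, and the coefficients are bounded. At $\bar{\mathbf x}$ these entries have mean zero. Lemma A-1 therefore gives
$$\sum_i\mathbf s_{i,\mathbf x}(\gamma)=\sum_i\mathbf s_{i,\bar{\mathbf x}}(\gamma)+O_{\mathbb P}(\Lambda\ell),\qquad \sum_i\mathbf s_{i,\bar{\mathbf x}}(\gamma)=O_{\mathbb P}(\sqrt{m\ell}).$$
It gives the same two bounds with the factors $g_i$ inserted, and also
$$\mathbf G_{\mathbf x}=O_{\mathbb P}(\sqrt{m\ell}),\qquad \widehat\Psi_{\mathbf x}=\Psi_{\bar{\mathbf x}}+O_{\mathbb P}(\epsilon_n),\qquad \gamma_{\mathbf x}=\gamma+O(1/m).$$
The normal equations then yield $\widehat\gamma_{\mathbf x}-\gamma=O_{\mathbb P}(\sqrt{\ell/m})$.

Each entry of $\widehat\Upsilon_{\mathbf x}$ is a quadratic polynomial in $\widehat\gamma_{\mathbf x}$. Its coefficients are fixed linear combinations of the quantities $S(\mathbf x)/m=\mathbb ES(\bar{\mathbf x})/m+O_{\mathbb P}(\epsilon_n)$. Hence $\widehat\Upsilon_{\mathbf x}$, $\widehat\sigma_{\mathbf x}$ and $\widehat{\mathbf a}_{\mathbf x}$ are within $O_{\mathbb P}(\epsilon_n)$ of $\Upsilon_{\bar{\mathbf x}}$, $\sigma_{\bar{\mathbf x}}$ and $\mathbf a_{\bar{\mathbf x}}$.

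Substituting in (A.4), both errors in the lemma are
$$O_{\mathbb P}\Big(\epsilon_n\sqrt\ell+\Lambda\ell/\sqrt m+\sqrt m\,\sup_{\mathcal B}|\mathfrak B|\Big)=o_{\mathbb P}(\ell^{-1/2}).\qquad∎$$

#### Proof of Lemma A-3

*Derivative bound.* Let $\omega_j(w)=e^{w_j}/\sum_ke^{w_k}$. Fix $w\in\mathbb R^N$ and $\xi\in[-1,1]^N$, and write $H(t)=\varphi(w+t\xi)=e^{-Q(t)}$. Then
$$H''=(Q'^2-Q'')e^{-Q},\qquad H'''=(-Q'^3+3Q'Q''-Q''')e^{-Q},$$
and $Q^{(k)}=Q\sum_j\omega_j(w+t\xi)\xi_j^k$. For $k=2,3$, Jensen's inequality gives
$$|H^{(k)}|\le(Q+3Q^2+Q^3)e^{-Q}\sum_j\omega_j(w+t\xi)|\xi_j|^k .$$
The factor before the sum is bounded, and $\omega_j(w+t\xi)\le e^{2|t|}\omega_j(w)$. Hence
$$|H^{(k)}(t)|\le Ce^{2|t|}\sum_j\omega_j(w)|\xi_j|^k,\qquad k=2,3. \tag{A.5}$$
Also $\sum_j|\partial_j\varphi|=Qe^{-Q}\le1$.

Below, $\xi=\xi_i$, and $w$ is random but independent of $(\xi_i,g_i)$. Since the weights sum to one, it follows that
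$$\mathbb E\sum_j\omega_j(w)|\xi_{ij}|^3\le\eta/n,\qquad |\mathbb EH'(0)|=|\mathbb E\nabla\varphi(w)^\top\mathbb E\xi_i|\le\eta/n. \tag{A.6}$$
Let $F=\mathbb E^*\varphi(\sum_ig_i\xi_i)$.

*Mean of $F$.* Take $w=\sum_{k<i}\xi_k+\sum_{k>i}g_k\xi_k$, and expand $H(1)$ and $H(g_i)$ to second order at zero. Since $\mathbb Eg_i=0$ and $\mathbb Eg_i^2=1$, the expectations of the two Taylor polynomials differ only by $\mathbb EH'(0)$. By (A.5), (A.6) and $\mathbb E[|g_i|^3e^{2|g_i|}]<\infty$,
$$|\mathbb EH(1)-\mathbb EH(g_i)|\le C\eta/n .$$
The sum over $i$ telescopes, so $|\mathbb E\varphi(\sum_i\xi_i)-\mathbb EF|\le C\eta$.

*Variance of $F$.* Take $w=\sum_{k\ne i}g_k\xi_k$ and $F_i=\mathbb E^*\varphi(w)$, which does not involve $\xi_i$. Since $\mathbb E^*[g_iH'(0)]=0$, (A.5) gives
$$|F-F_i|=\big|\mathbb E^*[H(g_i)-H(0)-g_iH'(0)]\big|\le C\,\mathbb E^*\sum_j\omega_j(w)\xi_{ij}^2 .$$
By Jensen's inequality, the bound $\xi_{ij}^4\le|\xi_{ij}|^3$ and (A.6), we get $\mathbb E(F-F_i)^2\le C\eta/n$. The Efron–Stein inequality gives $\mathbb V[F]\le C\eta$, and the lemma follows. ∎

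#### Proof of Lemma A-4

Let $\rho_{jk}=\mathbb E[Z_jZ_k]$, and write
$$Z_k-Z_j=(Z_k-\rho_{jk}Z_j)-(1-\rho_{jk})Z_j .$$
The vector of residuals $Z_k-\rho_{jk}Z_j$ is independent of $Z_j$, and $1-\rho_{jk}\ge0$. So the probability that $j$ is the first maximizing index, given $Z_j=z$, is nondecreasing in $z$. Summing over $j$, the maximum has density $\phi(z)G(z)$, where $G$ is nondecreasing and $G\le N$.

Integrating this density over $[z,\infty)$ gives $G(z)(1-\Phi(z))\le1$. By Mills' ratio, the density is at most $1+\max(z,0)$. For $z>\sqrt{2\log N}$ it is also at most $N\phi(z)\le1$. ∎

#### Proof of Theorem 1

*Upper bound.* We have $\mathbf c^\top\gamma_{\mathbf x}=h^{-2}\mathbb E[\psi_{i,\mathbf x}Y_i]$. By (A.1),
$$\mathfrak B(\mathbf x)=\sum_th^{-2}\,\mathbb E\big[\psi_{i,\mathbf x}\mathbb 1(\mathbf X_i\in\mathcal A_t)\big(\mu_t(\mathbf X_i)-\mu_t(\mathbf x)\big)\big].$$
The integrand is $O(h)$ and vanishes outside an event of probability $O(h^2)$, uniformly over $\mathcal P$.

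*Lower bound.* Let $\mathbf X_i$ be uniform on $[-\frac12,\frac12]^2$, let $\mathcal A_1=[0,\frac14]^2$, and let $d$ be Euclidean. Take $\mu_0=0$, $\mu_1(\mathbf z)=z_2-z_1$, and standard normal errors. At every point of $\mathcal B$, each region contains an open quarter-disc of radius $1/8$ with vertex at that point. This gives the Gram, kernel-mass and arc-length conditions, so the design belongs to $\mathcal P$ for large $L$.

Let $\mathbf x=(\varepsilon h,0)$ with $0<\varepsilon<1$. For small $h$ and positive $u\in\operatorname{supp}K$, the circle of radius $hu$ about $\mathbf x$ meets $\mathcal A_1$ in the angles $[0,A_\varepsilon(u)]$. Here $A_\varepsilon(u)=\pi$ for $u\le\varepsilon$, and $A_\varepsilon(u)=\pi/2+\arcsin(\varepsilon/u)$ otherwise. The angular integral of $(\mu_1-\mu_1(\mathbf x))/(\varepsilon h)$ over this arc is
$$J_\varepsilon(u)=\frac u\varepsilon\int_0^{A_\varepsilon(u)}(\sin\theta-\cos\theta)\,d\theta=\begin{cases}2u/\varepsilon,&u\le\varepsilon,\\ 1+\varepsilon/\big(u+\sqrt{u^2-\varepsilon^2}\big),&u>\varepsilon.\end{cases}$$
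The control side contributes no bias. In polar coordinates,
$$\frac{\mathfrak B(\mathbf x)}{\varepsilon h}=\mathbf e_0^\top\Big(\int_0^\infty A_\varepsilon\,\mathbf r_p\mathbf r_p^\top K\,u\,du\Big)^{-1}\int_0^\infty J_\varepsilon\,\mathbf r_pK\,u\,du .$$
The right side does not depend on $h$. As $\varepsilon\to0$, $A_\varepsilon\to\pi/2$ and $J_\varepsilon\to1$ boundedly. With $\Gamma=\int_0^\infty\mathbf r_p\mathbf r_p^\top K\,u\,du$, the right side therefore tends to $(2/\pi)\,\mathbf e_0^\top\Gamma^{-1}\Gamma\mathbf e_0=2/\pi$. For a fixed small $\varepsilon$, it follows that $\mathfrak B(\mathbf x)\ge\varepsilon h/2$ for all small $h$. ∎

#### Proof of Theorem 2

**Part (i).** Local sums have variance $O(m)$. By Chebyshev's inequality, $\widehat\Psi_{\mathbf x}$, $\widehat\gamma_{\mathbf x}$, $\widehat\Upsilon_{\mathbf x}$, $\widehat\sigma_{\mathbf x}$ and $\widehat{\mathbf a}_{\mathbf x}$ are within $O_{\mathbb P}(m^{-1/2})$ of their population versions. Then (A.4) with $\gamma=\gamma_{\mathbf x}$ gives $\widehat{\mathrm T}(\mathbf x)=\sum_if_i(\mathbf x)+o_{\mathbb P}(1)$. By (A.2), $n\,\mathbb E|f_i(\mathbf x)|^3\lesssim m^{-1/2}\to0$, so Lyapunov's theorem applies.

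**Part (ii).** Put
$$M=\sup_{\mathcal B}|\widehat{\mathrm T}|,\qquad M^*=\sup_{\mathcal B}|\widehat Z|,\qquad M^\circ=\max_{\mathcal N}|\widehat Z| .$$
The coverage probability is $\mathbb P[M\le\mathfrak q_\alpha]+o(1)$.

*Step 1: choice of scales.* Let $V_i$ be the vector with the $N=2|\mathcal N|$ coordinates $\pm f_i(\mathbf b)\mathbb 1(|Y_i|\le\Lambda)$, $\mathbf b\in\mathcal N$. Set $W=\sum_iV_i$ and $W^*=\sum_ig_iV_i$. By (A.2), $\|V_i\|_\infty\le C_1\Lambda/\sqrt m$ for a constant $C_1$. Let
$$\beta=\min\{\ell^2,\ \sqrt m/(C_1\Lambda)\}.$$
Then $\beta V_i\in[-1,1]^N$, and the bandwidth condition gives $\beta/\ell^{3/2}\to\infty$.

By Lemma A-2 and (A.3), we can choose a nonrandom $\delta=o(\ell^{-1/2})$ such that $\beta\delta/\ell\to\infty$ and, with probability tending to one,
$$|M-\max_jW_j|\le\delta,\qquad |M^*-\max_jW_j^*|\le\delta,\qquad |M^\circ-\max_jW_j^*|\le\delta. \tag{A.7}$$
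Let $\varphi_u(w)=\exp(-\sum_je^{\beta(w_j-u)})$. Since $Ne^{-\beta\delta}\to0$, uniformly in $u$ and $w$,
$$\varphi_u(w)=\begin{cases}1-o(1),&\text{if }\max_jw_j\le u-\delta,\\ o(1),&\text{if }\max_jw_j\ge u+\delta.\end{cases} \tag{A.8}$$

*Step 2: comparison.* Apply Lemma A-3 to $\xi_i=\beta V_i$. By (A.2) and the moment bound,
$$\eta\lesssim\beta\sqrt m\,\Lambda^{-(1+v)}+\beta^3/\sqrt m\lesssim\ell^2n^{-1/4}+\ell^6/\Lambda\to0 .$$
So, for every nonrandom sequence $u=u_n$ and either sign,
$$\mathbb E^*\varphi_{u\pm2\delta}(W^*)=\mathbb E\varphi_{u\pm2\delta}(W)+o_{\mathbb P}(1). \tag{A.9}$$

*Step 3: removing the smoothing.* By (A.7) and (A.8),
$$\mathbb E\varphi_{u-2\delta}(W)-o(1)\le\mathbb P[M<u]\le\mathbb P[M\le u]\le\mathbb E\varphi_{u+2\delta}(W)+o(1).$$
Given the data, each $\pm\widehat Z(\mathbf b)$ is exactly standard normal. Lemma A-4 therefore gives
$$\mathbb P\big[|M^\circ-u|\le4\delta\big]\le C\delta\sqrt\ell+o(1)\to0 .$$
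If (A.7) holds and $M^\circ<u-4\delta$, then $M^*<u$ and $\max_jW_j^*<u-3\delta$. If (A.7) holds and $M^\circ>u+4\delta$, then $M^*>u$ and $\max_jW_j^*>u+3\delta$. By (A.8), the bounded variable $\varphi_{u\pm2\delta}(W^*)-\mathbb 1(M^*<u)$ thus tends to zero in probability, and so does its conditional expectation. Combining this with (A.9),
$$\mathbb P^*[M^*<u]=\mathbb P[M<u]+o_{\mathbb P}(1)=\mathbb P[M\le u]+o_{\mathbb P}(1). \tag{A.10}$$

*Step 4: coverage.* Fix $0<\varepsilon<\min(\alpha,1-\alpha)$. Let $u_\pm$ be quantiles of $M$ satisfying
$$\mathbb P[M<u_\pm]\le1-\alpha\pm\varepsilon\le\mathbb P[M\le u_\pm].$$
By (A.10), $\mathbb P[M\le u_\pm]$ tends to $1-\alpha\pm\varepsilon$, and $\mathbb P^*[M^*<u_\pm]$ tends to the same limit in probability. Hence $u_-\le\mathfrak q_\alpha\le u_+$ with probability tending to one. It follows that
$$\big|\mathbb P[M\le\mathfrak q_\alpha]-(1-\alpha)\big|\le\varepsilon+o(1).$$
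Since $\varepsilon$ is arbitrary, the theorem is proved. ∎

#### Proof of Theorem 3

*Supports.* Let $R=\sqrt{2/\pi}$. For $0\le s\le1/2$, let $\chi_s(t)=\max\{-s,\min(s,t)\}$ and
$$\mathcal X_s=\{\mathbf z:\|\mathbf z\|\le R,\ z_2\ge-\chi_s(z_1)\}.$$
The boundary consists of a semicircle and at most three segments, and it passes through the origin.

The centered circle of radius $r\in(0,R]$ meets the graph of $-\chi_s$ at two antipodal points. The right one has height $-y$ and the left one has height $y$, where $y=\min(s,r/\sqrt2)$. So $\mathcal X_s$ contains exactly half of this circle, and $\mathcal X_s$ has area one.

Let $\mathbf X=(X_1,X_2)$ be uniform on $\mathcal X_s$. For every $s$, the radius $r=\|\mathbf X\|$ has density $\pi r$ on $[0,R]$. Integrating $r\cos\theta$ and $r^2\cos^2\theta$ over the half-circle gives
$$\mathbb E[X_1\mid r]=2y/\pi,\qquad \mathbb E[X_1^2\mid r]=r^2/2 .$$

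*Outcomes.* Let $\mu^{(s)}(\mathbf z)=z_1/2-s/\pi$, and abbreviate $\mu=\mu^{(s)}(\mathbf X)$. Given $\mathbf X$, let $Y=\pm2$ with probabilities $(1\pm\mu)^2/8$, and let $Y=0$ otherwise. This law has mean $\mu$ and variance one. Since $\mu^{(s)}$ is affine with slope $1/2$ and $|\mu^{(s)}|\le1$, the resulting law $\mathbb P_s$ belongs to $\mathcal P_{\mathtt{NP}}$ for all $q\ge1$ and $L\ge1$.

*Testing.* The probabilities of $Y$ given $r$ are affine functions of
$$\mathbb E[\mu\mid r]=\frac{y-s}{\pi},\qquad \mathbb E[\mu^2\mid r]=\frac{r^2}8+\frac{s(s-2y)}{\pi^2}.$$
Under $\mathbb P_0$ they are all at least $1/8$. Under $\mathbb P_s$ they differ from their values under $\mathbb P_0$ by at most $s\,\mathbb 1(r<\sqrt2s)+s^2$. The event $\{r<\sqrt2s\}$ has probability $\pi s^2$. Hence the $\chi^2$ divergence between the two laws of $(Y,r)$ is at most $Cs^4$.

Take $s=c_1n^{-1/4}$ with $c_1$ a small universal constant. The $\chi^2$ divergence between the two laws of $\mathbf U_n(\mathbf 0)$ is at most $(1+Cs^4)^n-1\le1$, so their total variation distance is at most $1/2$. The two targets at the origin differ by $s/\pi$.

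As in Le Cam's two-point method [14, Chapter 2], integrate the inequality
$$|T_n-\mu^{(0)}(\mathbf 0)|+|T_n-\mu^{(s)}(\mathbf 0)|\ge s/\pi$$
against the minimum of the two laws, which has mass at least $1/2$. One of the two risks at the origin is then at least $s/(4\pi)$. The origin lies on both boundaries, so the theorem holds with $c_0=c_1/(4\pi)$. ∎

## References

[1] Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9, 323–375.

[2] Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

[3] Cattaneo, M. D., R. P. Masini and W. G. Underwood (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

[4] Cattaneo, M. D., R. Titiunik and R. Yu (2025). Estimation and inference in boundary discontinuity designs: distance-based methods. arXiv:2510.26051, version of May 2026.

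[5] Cattaneo, M. D. and R. Yu (2025). Strong approximations for empirical processes indexed by Lipschitz functions. *Annals of Statistics* 53.

[6] Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

[7] Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Annals of Statistics* 41, 2786–2819.

[8] Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42, 1564–1597.

[9] Chernozhukov, V., D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162, 47–70.

[10] Chernozhukov, V., D. Chetverikov and K. Kato (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Processes and their Applications* 126, 3632–3651.

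[11] Deng, H. and C.-H. Zhang (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Annals of Statistics* 48, 3643–3671.

[12] Maillard, G. and A. Saumard (2026). Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415.

[13] Pastur, L. A. and M. V. Shcherbina (1991). Absence of self-averaging of the order parameter in the Sherrington–Kirkpatrick model. *Journal of Statistical Physics* 62, 1–19.

[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[15] van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
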